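\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\hq}{\widehat q}
\newcommand{\tq}{\widetilde q}
\newcommand{\hP}{\widehat P}
\newcommand{\hy}{\widehat y}
\allowdisplaybreaks

\title{Optimal Per-Episode Violation without Slater's Condition\\
in Online CMDPs with Stochastic and Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
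We consider online episodic \emph{Constrained Markov Decision Processes} (CMDPs) with adversarial rewards, unknown transitions and bandit feedback, whose constraints are either stochastic or adversarial. \citet{source} obtain $\Ot(\sqrt T)$ regret and violation without Slater's condition, but their safety guarantees are cumulative and leave each single episode uncontrolled. We give one algorithm that keeps all of their rates and controls the violation at every time scale. Under stochastic constraints, the policy of \emph{every} episode $t$ has violation $\Ot(t^{-3/8})$, and the squared violations have a polylogarithmic sum. The exponent $3/8$ is optimal: up to logarithmic factors, the best last-episode violation compatible with regret $R\in[\sqrt T,T/324]$ is of order $(RT)^{-1/4}$. In both regimes, the violation over any $n$ consecutive episodes is $\Ot(\sqrt n)$. Under adversarial constraints, our $\alpha$-regret bound uses the ordinary Slater margin, rather than the margin at the worst state-action pair. Both regret bounds also save a factor equal to the number of states.
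\end{abstract}

\section{Introduction}

Constrained Markov Decision Processes (CMDPs)~\citep{altman} model agents that collect reward subject to safety or resource requirements. In the online problem, the agent learns over $T$ episodes and is judged by its \emph{regret} and its \emph{constraint violation}. If the constraints are \emph{stochastic}, both can be kept at $\Ot(\sqrt T)$~\citep{efroni,hard}. If they are \emph{adversarial}, the two cannot both be sublinear against a policy that is feasible on average~\citep{mannor}, so one competes with a fraction $\alpha$ of the optimum. \emph{Best-of-both-worlds} algorithms handle the two regimes without being told which one they face. The first ones for CMDPs~\citep{stradi24,policy} need Slater's condition to reach the $\sqrt T$ rate. \citet{source} remove this need and also bound the \emph{positive} violation in the stochastic regime. In exchange, their $\alpha$ is defined by a margin that must hold at every state-action pair visited by a safe policy.

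All of these guarantees are totals counted from the first episode. A positive violation of $\sqrt T$ permits $\sqrt T$ maximally unsafe episodes, even at the very end of learning. In the adversarial regime, a bound on the signed violation even permits linearly many unsafe episodes in a row, paid for by earlier slack. To our knowledge, existing guarantees on single episodes need either a fixed reward function or a strictly feasible policy. We ask how safe each episode can be with adversarial rewards and no Slater's condition, and we determine the rate.

Further related works are discussed in Appendix~\ref{app:related}.

\subsection{Original Contributions}

We design one algorithm that strengthens the main theorems of \citet{source} in both regimes (Table~\ref{tab}). Our main result is that, with stochastic constraints and no Slater's condition, $\Ot(\sqrt T)$ regret is compatible with violation $\Ot(t^{-3/8})$ in every episode $t$. Moreover, the squared violations sum to $\Ot(1)$, so the positive violation on \emph{any} set of $n$ episodes is $\Ot(\sqrt n)$ (Theorem~\ref{thm:stoch}). A matching lower bound shows that the exponent $3/8$, and the trade-off with regret behind it, cannot be improved (Theorem~\ref{thm:lower}). In particular, the statistical rate $t^{-1/2}$ is not attainable.

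With adversarial constraints, the violation on each window $I$ is $\Ot(\sqrt{|I|})$, and $\alpha$ is defined by the ordinary Slater margin $\bar\rho$ (Theorem~\ref{thm:adv}). This margin is never smaller than the margin $\rho$ of \citet{source}, and it can be a positive constant on instances that their result does not cover. In both regimes, the regret bound goes from $\Ot(L|X|^2\sqrt{|A|T})$ to $\Ot(L|X|\sqrt{|A|T})$.

Our optimality claims concern the dependence on time and on the regret. We do not claim optimal dependence on $L$, $|X|$ and $|A|$, and our constants and logarithmic factors are larger than those of \citet{source}.

\begin{table}[t]
\centering\small
\caption{Best-of-both-worlds guarantees, omitting logarithms and the size of the CMDP. A dash means that no bound is stated.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Constraints & Metric & \citet{policy} & \citet{source} & Algorithm~\ref{alg}\\
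\midrule
Stochastic & $R_T$, $V_T$ & $\min\{\sqrt T/\bar\rho^2,T^{3/4}\}$ & $\sqrt T$ & $\sqrt T$\\
 & $\mathcal V_T$ & -- & $\sqrt T$ & $\sqrt T$\\
 & $\sum_t\viol_t^2$ & -- & -- & $1$\\
 & $\viol_t$, every $t$ & -- & -- & $t^{-3/8}$ (optimal)\\
\midrule
Adversarial & $\alpha\text{-}R_T$, $V_T$ & $\sqrt T/\bar\rho^2$ & $\sqrt T$ & $\sqrt T$\\
 & margin; optimum & $\bar\rho$; constrained & $\rho$; unconstrained & $\bar\rho$; unconstrained\\
\midrule
Both & $V_I$, every window & -- & -- & $\sqrt{|I|}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We use the model of \citet{source} and add finer measures of violation.

\subsection{Constrained Markov Decision Processes}

The state space $X$ is divided into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is the action set. An unknown kernel $P$ moves from each layer to the next. Episode $t\in[T]$ starts with an adversary choosing rewards $r_t(x,a)\in[0,1]$, possibly as a function of the past. Costs $g_{t,i}(x,a)\in[-1,1]$, $i\in[m]$, are then generated. In the \emph{stochastic setting} they are a fresh sample from a fixed distribution with means $\bar g_i$. In the \emph{adversarial setting} the adversary chooses them too. The learner runs a Markov policy $\pi_t$ from $x_0$. It sees the trajectory, and the rewards and costs along it only. We write $\I_t(x,a)$ for the indicator that $(x,a)$ is visited, and $\ell_t=1-r_t$.

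A \emph{flow} is a nonnegative vector $q(x,a,x')$, indexed by triples in consecutive layers, that has unit mass on each layer and conserves mass at each intermediate state. Let $q(x,a)=\sum_{x'}q(x,a,x')$. A flow is the occupancy measure of the policy $\pi^q(a|x)\propto q(x,a)$ under the kernel $P^q(x'|x,a)=q(x,a,x')/q(x,a)$~\citep{rosenberg}. We denote by $\Delta(M)$ the convex set of occupancy measures under $P$, and by $q_t\in\Delta(M)$ that of $\pi_t$. Inner products and $\ell_1$ norms are over pairs $(x,a)$ with $x\neq x_L$, so $\|q\|_1=L$ for every flow. Other vector operations are entrywise, and a function of $(x,a)$ acts on triples by ignoring $x'$.

Let $\mathcal F_t$ be generated by the first $t-1$ episodes, by $r_t$ and, in the adversarial setting only, by the costs of episode $t$. Put $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\bar g_{t,i}=\E_t g_{t,i}$. Thus $\bar g_{t,i}$ is $\bar g_i$ in the stochastic setting and $g_{t,i}$ in the adversarial one. Given $\mathcal F_t$, the trajectory is independent of the costs. Our only assumption is feasibility:
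\[
\mathcal U:=\{u\in\Delta(M):\ \bar g_{t,i}^\top u\le0\ \ \forall t\in[T],\,i\in[m]\}\neq\emptyset .
\]

\subsection{Baseline for the Stochastic Setting}

Here $\mathcal U$ is the set of safe occupancy measures, and the regret is $R_T:=\max_{u\in\mathcal U}\sum_{t}r_t^\top(u-q_t)$.

\subsection{Baseline for the Adversarial Setting}

The $\alpha$-regret against the unconstrained optimum and the ordinary Slater margin are
\[
\alpha\text{-}R_T:=\alpha\max_{q\in\Delta(M)}\sum_t r_t^\top q-\sum_t r_t^\top q_t,
\qquad
\bar\rho:=\frac1L\max_{q\in\Delta(M)}\min_{t,i}\,(-g_{t,i}^\top q).
\]
Our assumption reads $\bar\rho\ge0$. \citet{source} take $\alpha=\rho/(1+\rho)$, where
\[
\rho:=\max_{q\in\Delta(M)}\ \min_{(x,a):q(x,a)>0}\ \min_{t,i}\,(-g_{t,i}(x,a))
\]
is assumed nonnegative. Clearly $\bar\rho\ge\rho$. For an example of the gap, take $L=1$, two actions, and two constraints with costs $(\frac12,-1)$ and $(-1,\frac12)$. Then $\rho=-\frac12$ and $\bar\rho=\frac14$.

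\subsection{Constraint Violation}

A \emph{window} is a nonempty set $I\subseteq[T]$ of consecutive episodes. We define the violation on $I$ and, in the stochastic setting, the \emph{per-episode violation} as
\[
V_I:=\max_{i\in[m]}\sum_{t\in I}g_{t,i}^\top q_t,
\qquad
\viol_t:=\max_{i\in[m]}\,[\bar g_i^\top q_t]^+ .
\]
The metrics of \citet{source} are $V_t=V_{[t]}$ and $\mathcal V_t=\max_i\sum_{\tau\le t}[\bar g_i^\top q_\tau]^+\le\sum_{\tau\le t}\viol_\tau$.

\section{Algorithm}

We now present \emph{Throttled Policy Search} (Algorithm~\ref{alg}). It runs two mirror descent learners. The \emph{main learner} proposes a flow $p_t$ that may be unsafe. The \emph{fallback learner} proposes a flow $f_t$ that is certified to be nearly safe. A \emph{guard} mixes the two, limiting the share of $p_t$ according to its certificate. The guard is removed for good if the data contradict the stochastic setting.

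\begin{algorithm}[!htp]
\caption{Throttled Policy Search}
\label{alg}
\begin{algorithmic}[1]
\Require $T$, $X$, $A$, $m$, $\delta\in(0,1)$, regret budget $R\ge\sqrt T$
\State Turn the guard on; set $\nu\gets0$, $p_1'\gets q^{\rm unif}$, and $W_{1,b}\gets1/|\mathcal B|$ for $b\in\mathcal B$
\For{$t\in[T]$}
\State $j\gets\lfloor\log_2t\rfloor$; if $t=2^j$, set $f_t'\gets q^{\rm unif}$
\State $p_t\gets\argmin_{q\in\mathcal D_t}B(q\|p_t')$
\State If the guard is on and one of the tests (T1)--(T3) fails, turn it off permanently
\If{the guard is on}
\State $f_t\gets\argmin_{q\in\mathcal S_t}B(q\|f_t')$, \ $\theta_t\gets\min\{1,\varepsilon_j/U_t(p_t)\}$
\State $c_t\gets\theta_tU_t(p_t)$, \ $i_t\gets\argmax_{0\le i\le m}h_{t,i}^\top p_t$
\Else
\State $f_t\gets p_t$, \ $\theta_t\gets1$, \ $c_t\gets0$, \ $i_t\gets0$
\EndIf
\State Play $\pi_t=\pi^{\hq_t}$, where $\hq_t=\theta_tp_t+(1-\theta_t)f_t$
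\State Compute $W_{t+1,b}$, $p'_{t+1}$ and $f'_{t+1}$ by Equations~\eqref{eq:wealth} and~\eqref{eq:update}
\State If $\sum_bW_{t+1,b}\ge22$, start a new phase: $\nu\gets\nu+1$, $p'_{t+1}\gets q^{\rm unif}$, $W_{t+1,b}\gets1/|\mathcal B|$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Initialization and Transition Estimation}

The vector $q^{\rm unif}$ is uniform on the triples of each layer, and $B(q\|q')=\sum(q\ln(q/q')-q+q')$, with the sum over triples. The default budget is $R=\sqrt T$. Set
\[
K=|X||A|,\qquad\Lambda=\ln\frac{100m|X|^2|A|T^2}{\delta},\qquad C=8L|X|\sqrt{|A|}\,\Lambda,\qquad H=50C\Lambda .
\]
Both $C$ and $H$ are $\Ot(L|X|\sqrt{|A|})$. \emph{Epoch} $j\ge0$ is $E_j=\{t\in[T]:2^j\le t<2^{j+1}\}$, and its parameters are
\begin{equation}\label{eq:eps}
n_j=2^j,\qquad
\varepsilon_j=\frac{6H}{\sqrt{n_j}}+2L\Big(\frac{KH^3}{Rn_j}\Big)^{1/4},\qquad
\gamma_j=\frac{8L^2C^2}{n_j\varepsilon_{j+1}},\qquad
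\sigma_j=\frac{L\Lambda}{C\sqrt{n_j}} .
\end{equation}
The fallback learner restarts at each epoch. The main learner restarts at each \emph{phase}, and $\nu$ is the index of the current phase.

Let $N_t(x,a)$ be the maximum of $1$ and the number of visits to $(x,a)$ before episode $t$. Let $\bar P_t$ and $\widehat g_{t,i}$ be the empirical transitions and mean costs from those visits, or zero if there are none. For $x\in X_k$, define
\[
P_t^+(x'|x,a)=\Big(\sqrt{\bar P_t(x'|x,a)}+\sqrt{\Lambda/N_t(x,a)}\Big)^2,\qquad
\xi_t(x,a)=\min\Big\{1,\,4\sqrt{|X_{k+1}|\Lambda/N_t(x,a)}\Big\}.
\]
Let $\mathcal D_t$ be the polytope of flows with $q(x,a,x')\le P_t^+(x'|x,a)q(x,a)$ for all triples. Since $P_t^+$ is positive and its rows sum to at least one, $\mathcal D_t$ contains a positive flow. Hence $p_t$ and $\hq_t$ are positive.

Put $\hP_t=P^{\hq_t}\le P_t^+$. Given the trajectory $x_0,a_0,x_1,\dots$ of episode $t$, the \emph{damped indicator} of $(x,a)\in X_k\times A$ is
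\[
J_t(x,a)=\I_t(x,a)\prod_{l<k}\frac{\hP_t(x_{l+1}|x_l,a_l)}{P_t^+(x_{l+1}|x_l,a_l)}\in[0,1].
\]
Its mean is at most $\hq_t(x,a)$ whenever $P\le P_t^+$. Dividing by $\hq_t$ therefore gives optimistic loss estimates, and no upper occupancy bound is needed.

\subsection{Safety Certificates}

For $t\in E_j$, let $\phi_t=\gamma_j/(\hq_t+\gamma_j)$. It is large on the pairs that the current flow neglects. When epoch $j$ is complete, we compute $\Theta_j=\sum_{t\in E_j}\theta_t$ and
\[
\widetilde g_{j,i}=\frac1{\Theta_j}\sum_{t\in E_j}\frac{\theta_t\,g_{t,i}\,J_t}{\hq_t+\gamma_j},\qquad
w_j=\frac1{n_j}\sum_{t\in E_j}\theta_t\phi_t,\qquad
d_j=6w_j+\frac{2LC^2}{n_j\gamma_j}=6w_j+\frac{\varepsilon_{j+1}}{4L}.
\]
Unlike the empirical mean, $\widetilde g_{j,i}$ targets the same time average at every pair, so it stays meaningful under adversarial costs. We add a dummy constraint $g_{t,0}\equiv0$. For $t\in E_j$, set
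\[
h_{t,0}=\xi_t,\qquad
h_{t,i}=\min\{\widehat g_{t,i}+2\xi_t,\ \widetilde g_{j-1,i}+d_{j-1}\}\quad(i\in[m]),\qquad
U_t(q)=\max_{0\le i\le m}h_{t,i}^\top q,
\]
omitting the second entry of the minimum when $j=0$. The \emph{certificate} $U_t$ is convex, and $0<U_t\le3L$ on flows. The fallback learner works on $\mathcal S_t=\{q\in\mathcal D_t:U_t(q)\le\varepsilon_j\}$. The tests at episode $t$ are:
\begin{itemize}
\item[(T1)] $\sum_{\tau<t}c_\tau^2+9L^2\le H^2$;
\item[(T2)] $\sum_{\tau\in I}g_{\tau,i}^\top\I_\tau\le4H\sqrt{|I|}$ for all $i\in[m]$ and all windows $I\subseteq[t-1]$;
\item[(T3)] some $q\in\mathcal S_t$ has $B(q\|f_t')<\infty$.
\end{itemize}
An episode is \emph{guarded} if it is played with the guard on, and \emph{throttled} if $\theta_t<1$. A throttled episode of $E_j$ has $c_t=\varepsilon_j$, and (T1) forces $\sum_tc_t^2\le H^2$. So, on every run,
\begin{equation}\label{eq:count}
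\#\{t\in E_j:\theta_t<1\}\le H^2/\varepsilon_j^2\le n_j/36 .
\end{equation}

\subsection{Multipliers and Optimization Update}

The part of the observed cost charged to the main learner is
\[
z_{t,i}=\sum_{x,a}\frac{\theta_tp_t(x,a)}{\hq_t(x,a)}\,g_{t,i}(x,a)\,\I_t(x,a)\in[-L,L].
\]
Its Lagrange multipliers come from a set $\mathcal B$ of at most $2mT^2$ \emph{bettors}. In episode $t$, bettor $b$ places a stake $\kappa_{t,b}\in[0,\frac1{30}]$ on a constraint $i(t,b)$, and its wealth becomes
\begin{equation}\label{eq:wealth}
W_{t+1,b}=W_{t,b}\big(1+\kappa_{t,b}\,z_{t,i(t,b)}/C-220\,\kappa_{t,b}^2\big).
\end{equation}
The factor lies in $[\frac34,\frac54]$. For each window $I$ and each $i\in[m]$, one bettor stakes $\frac1{30}\min\{1,\Lambda/\sqrt{|I|}\}$ on $i$ during $I$, and zero otherwise. One further bettor stakes $c_t/(600C)$ on $i_t$. With $\lambda_{t,b}=\kappa_{t,b}W_{t,b}$ and $\lambda_t=\sum_b\lambda_{t,b}$, define for $t\in E_j$
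\[
y_t=\frac{L\Lambda}{C}\Big(\frac{\ell_t}{2^\nu R}+\sum_b\lambda_{t,b}(1+g_{t,i(t,b)})\Big),\qquad
s_t=\frac{L\Lambda}{C}\Big(\frac1{2^\nu R}+2\lambda_t\Big),\qquad
\beta_t=\frac{\theta_t\phi_t}{\max\{1,Kn_j\gamma_j\}} .
\]
The loss $y_t$ has entries in $[0,s_t]$, and the exploration bonus $\beta_t$ has entries in $[0,1]$. The updates are
\begin{equation}\label{eq:update}
p'_{t+1}=p_t\exp\Big(\beta_t-\frac{\theta_t\,y_tJ_t}{\hq_t+s_t}\Big),\qquad
f'_{t+1}=f_t\exp\Big(-\frac{(1-\theta_t)\,\sigma_j\ell_tJ_t}{\hq_t+\sigma_j}\Big).
\end{equation}

\begin{remark}[Algorithmic comparison and origin of the ingredients]
\citet{source}, following \citet{bernasconi}, run one learner on an optimistic safe set and play its proposal in full. Our algorithm instead throttles the proposal and pays for this in advance with a bonus.

Several ingredients are borrowed. Mirror descent over flows with implicit exploration comes from \citet{rosenberg}, \citet{jin} and \citet{neu}. Exponentially growing multipliers are used by \citet{sinha}. The quadratic fee in~\eqref{eq:wealth} plays the role of the dual regularizer of \citet{yu} and \citet{aggarwal}. Keeping one expert per window is standard in strongly adaptive learning~\citep{daniely}. The bonus has the form used in Exp3.P~\citep{auer}, and cancelling a cost with negative regret appears in \citet{corral}. Test-and-switch goes back to \citet{bubeck}. \citet{hard} mix with a safe policy that is given in advance. The damped indicator is related to the truncation of trajectories in \citet{li}.
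\end{remark}

\section{Theoretical Results}\label{sec:theo}

We treat the stochastic setting first and the adversarial one next. Full proofs are in Appendix~\ref{app:proofs}.

\subsection{Stochastic Setting}

The first step is that the certificates are valid and the tests raise no false alarm.

\begin{lemma}\label{lem:guard}
In the stochastic setting, with probability at least $1-\delta$, every episode is guarded, $\sum_t\viol_t^2\le9H^2$, and $\viol_t\le6L\varepsilon_j$ for all $j$ and $t\in E_j$.
\end{lemma}

The harder step is that throttling does not increase the order of the regret. Together they give our main result.

\begin{theorem}\label{thm:stoch}
Let $\delta\in(0,1)$ and $R\ge\sqrt T$. In the stochastic setting, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
R_T\le36CR,\qquad\sum_{t=1}^T\viol_t^2\le9H^2,\qquad V_I\le6H\sqrt{|I|}\quad\text{for every window }I,
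\]
and
\[
\viol_t\le\frac{51LH}{\sqrt t}+15L^2\Big(\frac{KH^3}{Rt}\Big)^{1/4}\quad\text{for every }t\in[T].
\]
For $R=\sqrt T$, this gives $R_T=\Ot(L|X|\sqrt{|A|T})$ and $\viol_t=\Ot(L^{11/4}|X||A|^{5/8}\,t^{-3/8})$.
\end{theorem}

By Cauchy--Schwarz, $\sum_{t\in S}\viol_t\le3H\sqrt{|S|}$ for every $S\subseteq[T]$. The choice $S=[t]$ recovers the bound $\mathcal V_t=\Ot(L|X|\sqrt{|A|t})$ of \citet{source}.

The exponent arises as follows. Fix a safe comparator $u$ and an epoch of length $n$ with tolerance $\varepsilon$. If $u$ is certified, the fallback learner competes with it and throttling is harmless. Otherwise, throttling may cost $\Ot(\varepsilon^{-2})$, by~\eqref{eq:count}. But then $u$ was neglected during the previous epoch, where the bonus produced a negative regret term of order $Rn\varepsilon^2$. The two terms cancel when $\varepsilon\approx(Rn)^{-1/4}$.

No algorithm achieves a better balance.

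\begin{theorem}\label{thm:lower}
Consider stochastic instances with $L=m=1$, two actions, one of which has cost zero, and rewards fixed in advance. Let $R\ge1$, and suppose that an algorithm has $R_T\le R$ with probability at least $7/8$ on each of them. Let $t,k$ be integers with $324R\le t\le T$ and $1\le k\le t/2$. Then there is such an instance on which, with probability at least $1/2$, some window $I\subseteq(t/2,t]$ of length $k$ has
\[
\sum_{\tau\in I}\viol_\tau\ge\frac1{36}\min\big\{\sqrt k,\ k\,(Rt)^{-1/4}\big\}.
\]
\end{theorem}

With $k=1$ and $t=T$, regret $\Ot(\sqrt T)$ forces violation $\widetilde\Omega(T^{-3/8})$ in some episode of the second half. So no bound that holds in all episodes can have a better exponent, and this is the sense in which the rate $(RT)^{-1/4}$ at the end of the run is optimal. Theorem~\ref{thm:stoch} matches both terms of the minimum, and is thus tight for every window length. The idea is that a low-regret algorithm can try a slightly inferior action only about $\sqrt{Rt}$ times. That action can then take the lead within $\mathcal O(\sqrt{Rt})$ episodes, and must be played while its cost is known only up to $(Rt)^{-1/4}$.

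\subsection{Adversarial Setting}

The regret analysis uses only that the comparator belongs to $\mathcal U$, so it also covers adversarial costs.

\begin{theorem}\label{thm:adv}
Let $\delta\in(0,1)$ and $R\ge\sqrt T$. In the adversarial setting with $\bar\rho\ge0$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max_{u\in\mathcal U}\sum_tr_t^\top(u-q_t)\le36CR,\qquad V_I\le6H\sqrt{|I|}\quad\text{for every window }I .
\]
In particular, $\alpha\text{-}R_T\le36CR$ for $\alpha=\bar\rho/(1+\bar\rho)$. For $R=\sqrt T$, this is $\Ot(L|X|\sqrt{|A|T})$.
\end{theorem}

The violation is controlled by (T2) while the guard is on, and by the window bettors afterwards. The algorithm does not know $\bar\rho$, and the first inequality remains informative when $\bar\rho=0$. Since $\bar\rho\ge\rho$, the theorem implies the adversarial guarantee of \citet{source} up to logarithmic factors.

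\appendix

\section{Additional Related Works}\label{app:related}

\subsection{Online Learning in MDPs}
Without constraints, \citet{jin} obtain regret $\Ot(L|X|\sqrt{|A|T})$ under bandit feedback and unknown transitions, which is the order of our bound. \citet{li} and \citet{zhang} recently reached the minimax rate, whose leading term is smaller by $\sqrt{|X|}$. We do not obtain this further saving.

\subsection{Online Learning with Constraints}
In online convex optimization, \citet{sinha} and \citet{yu} obtain $\Ot(\sqrt T)$ regret and violation without Slater's condition. \citet{aggarwal} allows noisy constraint values and bounds the expected largest violation over windows by $\Ot(\sqrt T)$, a bound that does not shrink with the window. Squared violations were studied by \citet{yuan} for known constraints. \citet{truly} give cumulative guarantees for bandits whose constraints are corrupted.

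\subsection{Online Learning in CMDPs}
With adversarial losses, \citet{hard} and \citet{zuohard} are safe in every episode when a strictly feasible policy is known. Last-iterate guarantees are proved by \citet{muller}, \citet{flexdome} and \citet{tran}. These concern a fixed reward function, where the obstruction of Theorem~\ref{thm:lower} is absent. \citet{yulinear} obtain cumulative $\sqrt T$ bounds for adversarial linear CMDPs without Slater's condition, under full-information feedback.

\section{Omitted Proofs and Lemmas of Section~\ref{sec:theo}}\label{app:proofs}

Except in Section~\ref{app:lower}, we work on the \emph{clean event} of Appendix~\ref{app:tech}, which has probability at least $1-\delta$. On it, Lemma~\ref{lem:est} and all our applications of Lemma~\ref{lem:conc} hold. Statements apply to both settings unless we say otherwise. We freely use $L\le|X|$ and $\Lambda\ge5+2\ln T$.

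\subsection{Results on the Transitions}

Let $\widetilde P_t=P\hP_t/P_t^+$ and $\tq_t=\E_tJ_t$. Summing over trajectories shows that $\tq_t$ is the occupancy measure of $\pi_t$ under the sub-stochastic kernel $\widetilde P_t$. Define
\[
e_t=4L\sqrt{|X|\Lambda\textstyle\sum_{x,a}q_t(x,a)/N_t(x,a)} .
\]

\begin{lemma}\label{lem:trans}
We have $\sum_te_t^2\le C^2$ and, for every $t$:
\begin{itemize}
\item[(i)] $\Delta(M)\subseteq\mathcal D_t$ and $\tq_t\le\min\{q_t,\hq_t\}$;
\item[(ii)] $\|q_t-\tq_t\|_1=\|\hq_t-\tq_t\|_1\le\min\{e_t,L\xi_t^\top\hq_t\}$, \ $\xi_t^\top q_t\le e_t$, \ and $\xi_t^\top\hq_t\le2e_t$;
\item[(iii)] $\hq_t-\tq_t\le e_t\sqrt{3L\hq_t}$ at every pair.
\end{itemize}
\end{lemma}

\begin{proof}
At each pair, Lemma~\ref{lem:conc}(c) gives $\sum_tq_t/N_t\le2\sum_t\I_t/N_t+2\Lambda\le2(2+\ln T)+2\Lambda\le4\Lambda$. Summing over pairs yields $\sum_te_t^2\le C^2$. We now drop the index $t$.

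(i) Lemma~\ref{lem:est} gives $0\le\sqrt{P^+}-\sqrt P\le2\sqrt{\Lambda/N}$. So $P\le P^+$ and $\widetilde P\le\min\{P,\hP\}$, which prove the two claims.

(ii) At a pair of layer $k$, we have $\sum_{x'}(P^+-P)^2/P^+\le4\sum_{x'}(\sqrt{P^+}-\sqrt P)^2\le16|X_{k+1}|\Lambda/N$. Since $\hP$ is a probability vector below $P^+$,
\begin{equation}\label{eq:star}
\textstyle\sum_{x'}\hP\,(1-P/P^+)^2\le\xi^2 .
\end{equation}
By Cauchy--Schwarz, the fraction of mass that $\widetilde P$ loses at this pair is $\sum_{x'}\hP(1-P/P^+)\le\xi$. Each layer of $\tq$ therefore misses mass at most $\xi^\top\tq$. By (i), both norms equal $L-\|\tq\|_1\le L\xi^\top\tq\le L\min\{\xi^\top q,\xi^\top\hq\}$. Cauchy--Schwarz and $\sum_k|X_{k+1}|\le|X|$ give $L\xi^\top q\le e_t$. Finally, $\xi^\top\hq\le\xi^\top q+\|\hq-\tq\|_1\le2e_t$.

(iii) Let $\widehat\E$ be the expectation over a trajectory of $\pi$ under $\hP$, and let $\omega_l\in[0,1]$ be the value of $P/P^+$ at its $l$-th transition. For $x\in X_k$, using $1-\prod_l\omega_l\le\sum_l(1-\omega_l)$, Cauchy--Schwarz and~\eqref{eq:star},
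\[
\hq(x,a)-\tq(x,a)=\widehat\E\Big[\I(x,a)\Big(1-\prod_{l<k}\omega_l\Big)\Big]\le\sqrt{\hq(x,a)\cdot L\,(\xi^2)^\top\hq}\,.
\]
It remains to show $(\xi^2)^\top\hq\le3e_t^2$. Let $v$ be the value function of $\pi$ under $\hP$ for the reward $\xi^2$. Outside $x_0$, it takes values in $[0,L-1]$. At every pair, $\widetilde P\le P$ and~\eqref{eq:star} give
\[
\hP v-Pv\le\sum_{x'}\hP\Big(1-\frac P{P^+}\Big)v\le\xi\sqrt{(L-1)\hP v}\le\frac{\hP v}{L+1}+\frac{L^2-1}4\xi^2 .
\]
Hence $\xi^2+\hP v\le(1+\frac1L)(L^2\xi^2+Pv)$. Unrolling over the layers, $(\xi^2)^\top\hq=v(x_0)\le3L^2(\xi^2)^\top q\le3e_t^2$.
\end{proof}

Since $\theta_tp_t\le\hq_t$, part (ii) implies, for $0\le i\le m$,
\begin{equation}\label{eq:zbias}
|\E_tz_{t,i}-\theta_t\bar g_{t,i}^\top p_t|\le\|q_t-\hq_t\|_1\le2e_t .
\end{equation}

\subsection{Results on the Optimization Update}

\begin{lemma}\label{lem:omd}
Let $u\in\Delta(M)$ and $\bar y_t=\E_ty_t$.
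\begin{itemize}
\item[(i)] For every phase $I$, \ $\sum_{t\in I}\big(\theta_t\bar y_t^\top(p_t-u)+\beta_t^\top u\big)\le6L\Lambda+\frac{C^2}{L\Lambda}\sum_{t\in I}s_t^2$.
\item[(ii)] If $U_t(u)\le\varepsilon_j$ in all guarded episodes of $E_j$, then $\sum_{t\in E_j}(1-\theta_t)\ell_t^\top(f_t-u)\le7C\sqrt{n_j}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\hy_t=\theta_ty_tJ_t/(\hq_t+s_t)$, whose entries lie in $[0,1]$, and let $Z_t=p_t^\top(\hy_t-\hy_t^{\,2})$. An entropic projection onto a closed convex set does not increase the divergence from any point of the set~\citep{csiszar}, so $B(u\|p_t)\le B(u\|p'_t)$. We also have $e^a\le1+a+a^2$ for $a\le1$, and $(\beta_t-\hy_t)^2\le\beta_t+\hy_t^{\,2}$. Thus, before any reset,
\begin{align*}
B(u\|p'_{t+1})&=B(u\|p_t)+(\hy_t-\beta_t)^\top u+p_t^\top(e^{\beta_t-\hy_t}-1)\\
&\le B(u\|p_t')+(\hy_t-\beta_t)^\top u-Z_t+2\beta_t^\top p_t .
\end{align*}
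Now $B(u\|q^{\rm unif})\le L\Lambda$. For $t\in E_j$ we have $\beta_t^\top p_t\le\phi_t^\top\hq_t/(Kn_j\gamma_j)\le1/n_j$, and there are at most $\Lambda$ epochs. Summing over $I$,
\begin{equation}\label{eq:o1}
\textstyle\sum_IZ_t+\sum_I\beta_t^\top u\le L\Lambda+2\Lambda+\sum_I\hy_t^\top u .
\end{equation}
At a fixed pair, let $Y_t=\theta_ty_tJ_t/\hq_t$. Then $\hy_t\le Y_t/(1+Y_t)\le\ln(1+Y_t)$, and $\E_tY_t\le\theta_t\bar y_t$ by Lemma~\ref{lem:trans}(i). Lemma~\ref{lem:conc}(d), applied at each pair, yields
\begin{equation}\label{eq:o2}
\textstyle\sum_I\hy_t^\top u\le\sum_I\theta_t\bar y_t^\top u+L\Lambda .
\end{equation}
Next, $\theta_tp_t\le\hq_t$ gives $0\le Z_t\le Ls_t$, \ $\E_t[p_t^\top\hy_t^{\,2}]\le Ks_t^2$, and
\[
\theta_t\bar y_t^\top p_t-\E_t[p_t^\top\hy_t]=\sum_{x,a}\theta_tp_t\bar y_t\,\frac{\hq_t-\tq_t+s_t}{\hq_t+s_t}\le s_te_t+Ks_t^2 .
\]
By Lemma~\ref{lem:conc}(a) applied to $-Z_t$,
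\begin{equation}\label{eq:o3}
\textstyle\sum_I\theta_t\bar y_t^\top p_t\le\sum_IZ_t+\Lambda+\sum_I\big(s_te_t+(2K+L^2/8)s_t^2\big).
\end{equation}
Add~\eqref{eq:o1}--\eqref{eq:o3}. The claim follows from $s_te_t\le\frac{L\Lambda}{2C^2}e_t^2+\frac{C^2}{2L\Lambda}s_t^2$ and $2K+L^2/8\le\frac{C^2}{2L\Lambda}$.

(ii) Unguarded episodes contribute zero. The guarded ones form an initial segment of $E_j$, on which $u\in\mathcal S_t$. On this segment, the proof of (i) applies with $(\theta_t,p_t,y_t,s_t,\beta_t)$ replaced by $(1-\theta_t,f_t,\sigma_j\ell_t,\sigma_j,0)$, because $(1-\theta_t)f_t\le\hq_t$. Its right-hand side is at most $7L\Lambda$. Divide by $\sigma_j$.
\end{proof}

\subsection{Results on the Multipliers}

\begin{lemma}\label{lem:dual}
For every $u\in\mathcal U$ and every $b\in\mathcal B$,
\begin{align}
\sum_{t=1}^T\theta_t\ell_t^\top(p_t-u)+\frac{CR}{L\Lambda}\sum_{t=1}^T\beta_t^\top u&\le11CR,\label{eq:mainreg}\\
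\sum_{t=1}^T\big(\kappa_{t,b}\,z_{t,i(t,b)}/C-300\kappa_{t,b}^2\big)&\le\Lambda^2 .\label{eq:bet}
\end{align}
\end{lemma}

\begin{proof}
Fix phase $\nu$, and let sums over $t$ run over this phase. Let $\Phi_\nu$ be its contribution to the left-hand side of~\eqref{eq:mainreg}, and let $W^{(\nu)}>0$ be the total wealth at its end, before any reset. Divide Lemma~\ref{lem:omd}(i) by $L\Lambda$. Since $\|p_t\|_1=\|u\|_1$, $\bar g_{t,i}^\top u\le0$, $\beta_t\ge0$ and $R^2\ge T$,
\[
\frac{\Phi_\nu}{2^\nu CR}+\frac1C\sum_{t,b}\lambda_{t,b}\,\theta_t\bar g_{t,i(t,b)}^\top p_t\le6+\sum_t\Big(\frac1R+2\lambda_t\Big)^2\le8+8\sum_t\lambda_t^2 .
\]
Let $Y_t=\frac1C\sum_b\lambda_{t,b}z_{t,i(t,b)}$, so that $|Y_t|\le L\lambda_t/C$. Lemma~\ref{lem:conc}(a) applied to $\Lambda Y_t$ gives $\sum_t(Y_t-\E_tY_t)\le1+\sum_t\lambda_t^2$. By~\eqref{eq:zbias}, $\sum_t\E_tY_t$ exceeds the second term of the display by at most $\sum_t2e_t\lambda_t/C\le1+\sum_t\lambda_t^2$. Hence
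\[
\frac{\Phi_\nu}{2^\nu CR}+\sum_tY_t\le10+10\sum_t\lambda_t^2 .
\]
The total wealth is below $22$ at the start of each episode, so $\lambda_t^2\le22\sum_b\kappa_{t,b}^2W_{t,b}$ by Cauchy--Schwarz. Summing~\eqref{eq:wealth},
\[
\sum_tY_t=W^{(\nu)}-1+220\sum_{t,b}\kappa_{t,b}^2W_{t,b}\ge W^{(\nu)}-1+10\sum_t\lambda_t^2 .
\]
Therefore $\Phi_\nu\le2^\nu CR\,(11-W^{(\nu)})$. Let $\nu^*$ be the last phase. All earlier phases have $W^{(\nu)}\ge22$, so $\sum_\nu\Phi_\nu\le11CR\,(2^{\nu^*}-\sum_{\nu<\nu^*}2^\nu)=11CR$. This is~\eqref{eq:mainreg}.

For $\nu<\nu^*$ we also have $-LT\le\Phi_\nu\le-11\cdot2^\nu CR$, and so $2^\nu\le\sqrt T$. As $\mathcal U\ne\emptyset$, there are at most $\Lambda$ phases. Over one phase, the wealth of $b$ is multiplied by at most $44|\mathcal B|\le e^\Lambda$. Write the factor in~\eqref{eq:wealth} as $1+a$. Then $|a|\le7.5\kappa_{t,b}\le\frac14$, so $\ln(1+a)\ge a-a^2\ge\kappa_{t,b}z_{t,i(t,b)}/C-300\kappa_{t,b}^2$. Summing over all phases proves~\eqref{eq:bet}.
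\end{proof}

\subsection{Results on the Certificates}

The next lemma shows that a feasible comparator can fail to be certified only if it was neglected.

\begin{lemma}\label{lem:cert}
Let $t\in E_{j+1}$, and put $g^\circ_{j,i}=\Theta_j^{-1}\sum_{\tau\in E_j}\theta_\tau\bar g_{\tau,i}$. Then $|\widetilde g_{j,i}-g^\circ_{j,i}|\le d_j$ for all $i\in[m]$, and $\xi_t\le2d_j$. Consequently,
\[
U_t(u)\le12\,w_j^\top u+\varepsilon_{j+1}/2\qquad\text{for all }u\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Fix a pair, drop the index $j$, and let sums run over $\tau\in E_j$. By~\eqref{eq:count}, $\Theta\ge n/2$.

Let $Y_\tau=\theta_\tau\phi_\tau g_{\tau,i}J_\tau\in[-1,1]$, so that $\Theta\widetilde g_i=\sum Y_\tau/\gamma$. We have $\E_\tau Y_\tau^2\le\theta_\tau\phi_\tau^2\hq_\tau\le\gamma\theta_\tau\phi_\tau$. Lemma~\ref{lem:conc}(b), used with both signs, gives $|\sum(Y_\tau-\E_\tau Y_\tau)|/\gamma\le nw+\Lambda/\gamma$. By Lemma~\ref{lem:trans}(iii),
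\[
\Big|\frac{\E_\tau Y_\tau}\gamma-\theta_\tau\bar g_{\tau,i}\Big|
\le\theta_\tau\frac{\gamma+\hq_\tau-\tq_\tau}{\hq_\tau+\gamma}
\le\theta_\tau\Big(\phi_\tau+e_\tau\sqrt{3L\phi_\tau/\gamma}\Big)
\le2\theta_\tau\phi_\tau+\frac{3Le_\tau^2}{4\gamma}.
\]
Thus $\Theta|\widetilde g_i-g_i^\circ|\le3nw+LC^2/\gamma=nd/2$, which is the first claim.

The second claim is immediate if $w>1/12$, since $\xi_t\le1$. Suppose $w\le1/12$, and let $Q=\sum\hq_\tau$. By Cauchy--Schwarz,
\[
n^2/4\le\Theta^2\le\Big(\sum\theta_\tau\phi_\tau\Big)\Big(\sum\theta_\tau/\phi_\tau\Big)\le nw\,(n+Q/\gamma),
\]
so $Q\ge n\gamma/(6w)$. Lemma~\ref{lem:trans}(i) and (iii) imply $\hq_\tau\le2q_\tau+3Le_\tau^2$, and Lemma~\ref{lem:conc}(c) gives $\sum q_\tau\le2N_t+2\Lambda$. Hence $Q\le4N_t+4LC^2$, and $\xi_t^2Q\le64|X|\Lambda+4LC^2\le8LC^2$. Combining the two bounds,
\[
\xi_t^2\le4\cdot6w\cdot\frac{2LC^2}{n\gamma}\le d^2 .
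\]
Finally, $u\in\mathcal U$ has $(g_i^\circ)^\top u\le0$. So $h_{t,i}^\top u\le2d^\top u=12w^\top u+\varepsilon_{j+1}/2$ for all $0\le i\le m$.
\end{proof}

In the stochastic setting $g^\circ_{j,i}=\bar g_i$. With $\bar g_0=0$, Lemmas~\ref{lem:cert} and~\ref{lem:est} then give
\begin{equation}\label{eq:sandwich}
\bar g_i\le h_{t,i}\le\bar g_i+4\xi_t\qquad\text{for all }t\text{ and }0\le i\le m .
\end{equation}

\subsection{Regret Bound}

\begin{lemma}\label{lem:regret}
Every $u\in\mathcal U$ satisfies $\sum_tr_t^\top(u-q_t)\le36CR$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trans}, $r_t^\top(\hq_t-q_t)\le r_t^\top(\hq_t-\tq_t)\le e_t$, and $\sum_te_t\le C\sqrt T$. Also $r_t^\top(u-\hq_t)=\ell_t^\top(\hq_t-u)$. Let $F_j=\sum_{t\in E_j}(1-\theta_t)\ell_t^\top(f_t-u)$. By~\eqref{eq:mainreg},
\begin{equation}\label{eq:decomp}
\sum_tr_t^\top(u-q_t)\le12CR+\sum_jF_j-\frac{CR}{L\Lambda}\sum_t\beta_t^\top u .
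\end{equation}
Call epoch $j$ \emph{good} if $U_t(u)\le\varepsilon_j$ for all $t\in E_j$. By Lemma~\ref{lem:omd}(ii), the good epochs contribute at most $7C\sum_j\sqrt{n_j}\le24C\sqrt T$ to $\sum_jF_j$.

Suppose that epoch $j$ is not good. Then $\varepsilon_j<3L$, so $j\ge1$ and $Kn_{j-1}\gamma_{j-1}=8KL^2C^2/\varepsilon_j\ge1$. By~\eqref{eq:count}, $F_j\le LH^2/\varepsilon_j^2$. On the other hand, Lemma~\ref{lem:cert} gives $w_{j-1}^\top u>\varepsilon_j/24$. Therefore
\[
\frac{CR}{L\Lambda}\sum_{t\in E_{j-1}}\beta_t^\top u
=\frac{CR}{L\Lambda}\cdot\frac{\varepsilon_j\,n_{j-1}\,w_{j-1}^\top u}{8KL^2C^2}
\ge\frac{Rn_j\varepsilon_j^2}{384KL^3C\Lambda}
\ge\frac{Rn_j\varepsilon_j^2}{8KL^3H}
\ge\frac{LH^2}{\varepsilon_j^2},
\]
where the last step uses $\varepsilon_j^4\ge16L^4KH^3/(Rn_j)$. So in~\eqref{eq:decomp}, each epoch that is not good is cancelled by the bonus term of the epoch before it. The total is at most $12CR+24C\sqrt T\le36CR$.
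\end{proof}

\subsection{Violation Bounds}

\begin{lemma}\label{lem:window}
Every window $I$ satisfies $V_I\le6H\sqrt{|I|}$.
\end{lemma}

\begin{proof}
Fix $i\in[m]$. We claim that $\sum_{t\in I'}z_{t,i}\le H\sqrt{|I'|}$ for every window $I'$. If $|I'|\le\Lambda^2$, this follows from $z_{t,i}\le L$. Otherwise,~\eqref{eq:bet} for the bettor of $(I',i)$ bounds the sum by $\frac{30C\sqrt{|I'|}}\Lambda\cdot\frac43\Lambda^2\le H\sqrt{|I'|}$.

Let $t_0$ be the last guarded episode, and split $\sum_{t\in I}g_{t,i}^\top\I_t$ at $t_0$. The episodes before $t_0$ contribute at most $4H\sqrt{|I|}$, because (T2) passed at $t_0$. Episode $t_0$ contributes at most $L$. After $t_0$ we have $g_{t,i}^\top\I_t=z_{t,i}$, so those episodes contribute at most $H\sqrt{|I|}$. Finally, $\sum_Ig_{t,i}^\top(q_t-\I_t)\le2L\sqrt{2\Lambda|I|}$ by Lemma~\ref{lem:conc}(e), and $L+2L\sqrt{2\Lambda}\le H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
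\emph{Test (T1).} In a guarded episode, \eqref{eq:sandwich}, \eqref{eq:zbias} and Lemma~\ref{lem:trans}(ii) give
\[
c_t=\theta_th_{t,i_t}^\top p_t\le\theta_t\bar g_{i_t}^\top p_t+4\xi_t^\top\hq_t\le\E_tz_{t,i_t}+10e_t .
\]
In the other episodes $c_t=0$. So $c_t^2\le c_t\E_tz_{t,i_t}+10c_te_t$ for all $t$. Let $S=\sum_{t\le T}c_t^2$. Then
\[
\sum_tc_tz_{t,i_t}\le600C^2\Lambda^2+\frac S2,\qquad
\sum_tc_t(\E_tz_{t,i_t}-z_{t,i_t})\le4L^2\Lambda+\frac S8,\qquad
10\sum_tc_te_t\le200C^2+\frac S8 .
\]
The first inequality is~\eqref{eq:bet} for the bettor with stakes $c_t/(600C)$. The second is Lemma~\ref{lem:conc}(a) for $-c_tz_{t,i_t}/(4L^2)$. The third is AM--GM. Together they give $S\le2400C^2\Lambda^2+16L^2\Lambda+800C^2\le H^2-9L^2$. Hence (T1) never fails.

\emph{Violation in guarded episodes.} Let $t\in E_j$ be guarded. Either $\theta_t=1$ or $c_t=\varepsilon_j$, so convexity gives $U_t(\hq_t)\le c_t+(1-\theta_t)\varepsilon_j\le2c_t\le2\varepsilon_j$. By~\eqref{eq:sandwich}, $\viol_t\le U_t(\hq_t)+\|q_t-\hq_t\|_1$. By Lemma~\ref{lem:trans}(ii), the last norm is at most $2e_t$, and also at most $2L\xi_t^\top\hq_t\le2LU_t(\hq_t)$. Therefore
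\begin{equation}\label{eq:viol}
\viol_t\le\min\{2c_t+2e_t,\ 6L\varepsilon_j\},\qquad\sum_{t\text{ guarded}}\viol_t^2\le(2H+2C)^2\le9H^2 .
\end{equation}

\emph{Tests (T2) and (T3).} Assume inductively that all episodes before $t\in E_j$ are guarded. For a window $I\subseteq[t-1]$, \eqref{eq:viol} and Lemma~\ref{lem:conc}(e) give $\sum_Ig_{\tau,i}^\top\I_\tau\le3H\sqrt{|I|}+2L\sqrt{2\Lambda|I|}$. So (T2) passes.

For (T3), we exhibit one $\bar q\in\Delta(M)$ that lies in $\mathcal S_{t'}$ for all $t'\in E_j$. If $j=0$, any point works, as $\varepsilon_0\ge3L$. Otherwise, let $\bar q$ be the average of $q_\tau$ over $E_{j-1}$. Since $\xi_\tau$ is nonincreasing in $\tau$, \eqref{eq:sandwich} and~\eqref{eq:viol} give
\[
U_{t'}(\bar q)\le\frac1{n_{j-1}}\sum_{\tau\in E_{j-1}}\big(\viol_\tau+4\xi_\tau^\top q_\tau\big)\le\frac{3H+4C}{\sqrt{n_{j-1}}}\le\frac{6H}{\sqrt{n_j}}\le\varepsilon_j .
\]
The divergence $B(\bar q\|f'_{t'})$ is finite at the start of the epoch. Projections onto sets containing $\bar q$ do not increase it, and multiplicative updates preserve supports. So it is finite at $t$, and (T3) passes. Thus every episode is guarded, and~\eqref{eq:viol} completes the proof.
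\end{proof}

\subsection{Final Results}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Lemmas~\ref{lem:guard}, \ref{lem:regret} and~\ref{lem:window} all hold on the clean event. The bound on $\viol_t$ follows from $\viol_t\le6L\varepsilon_j$, Equation~\eqref{eq:eps} and $n_j>t/2$. For $R=\sqrt T$, use $Rt\ge t^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
The two displayed bounds are Lemmas~\ref{lem:regret} and~\ref{lem:window}. Let $q^\diamond$ attain $\bar\rho$, let $q^\dagger$ be an unconstrained optimum, and put $u=(1-\alpha)q^\diamond+\alpha q^\dagger$. Then $g_{t,i}^\top u\le-(1-\alpha)L\bar\rho+\alpha L=0$, so $u\in\mathcal U$. Since $r_t^\top u\ge\alpha r_t^\top q^\dagger$, the $\alpha$-regret is at most the regret against $u$.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\max\{k,\lceil8\sqrt{Rt}\rceil\}$, $t_0=t-n$ and $\zeta=\sqrt{R/t}$. Then $n\le t/2$ and $R\le R/\zeta=\zeta t\le n/8$. Let $I^*=(t_0,t]$.

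Action $0$ always has reward $\frac12$ and cost $0$. Action $1$ has cost $\pm1$ with mean $\mu$. Its reward is $\frac12-\zeta$ up to episode $t_0$, a value $\varrho$ during $I^*$, and $\frac12$ afterwards. We call this instance $(\varrho,\mu)$, and write $x_\tau$ for the probability that $\pi_\tau$ gives to action $1$.

On $(\frac12,0)$, the regret is $\zeta\sum_{\tau\le t_0}x_\tau$. So $\sum_{\tau\le t_0}x_\tau\le n/8$ with probability at least $7/8$. The same holds on $(1,0)$, which is identical up to $t_0$. On $(1,0)$, action $1$ is safe, and the regret against it is at least $\frac12\sum_{I^*}(1-x_\tau)-\zeta t$. So $\sum_{I^*}x_\tau\ge n-2R-2\zeta t\ge n/2$ with probability at least $7/8$. Hence the event
\[
\mathcal E=\Big\{\textstyle\sum_{\tau\le t_0}x_\tau\le n/8\ \text{ and }\ \sum_{\tau\in I^*}x_\tau\ge n/2\Big\}
\]
has probability at least $3/4$ on $(1,0)$.

Now let $\mu=1/(3\sqrt n)$. Modify the algorithm so that it switches to action $0$ forever when, at some $\tau\le t_0$, its next policy would make $x_1+\dots+x_\tau$ exceed $n/8$. This does not change the probability of $\mathcal E$ on any instance. In the first $t$ episodes, the modified algorithm plays action $1$ at most $9n/8$ times in expectation. Each such play adds $-\frac12\ln(1-\mu^2)\le\mu^2$ to the relative entropy between the laws of the history under $(1,0)$ and $(1,\mu)$. By the chain rule, the total is at most $1/8$. By Pinsker's inequality, $\mathcal E$ has probability at least $3/4-1/4=1/2$ on $(1,\mu)$.

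On that instance $\viol_\tau=\mu x_\tau$, so $\mathcal E$ implies $\sum_{I^*}\viol_\tau\ge\sqrt n/6$. Cover $I^*$ by at most $2n/k$ of its sub-windows of length $k$. One of them has total at least $k/(12\sqrt n)$. The claim follows from $\sqrt n\le\max\{\sqrt k,3(Rt)^{1/4}\}$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:conc}
Let $Y_t$ be $\mathcal F_{t+1}$-measurable, and let sums run over a fixed window $I$. Each of the following inequalities fails with probability at most $e^{-\Lambda}$.
\begin{itemize}
\item[(a)] If $Y_t$ lies in an $\mathcal F_t$-measurable interval of length $l_t$, then $\sum(Y_t-\E_tY_t)\le\Lambda+\frac18\sum l_t^2$.
\item[(b)] If $|Y_t|\le1$, then $\sum(Y_t-\E_tY_t)\le\Lambda+\sum\E_tY_t^2$.
\item[(c)] If $0\le Y_t\le1$, then $\sum\E_tY_t\le2\sum Y_t+2\Lambda$.
\item[(d)] If $Y_t\ge0$, then $\sum\ln(1+Y_t)\le\Lambda+\sum\E_tY_t$.
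\item[(e)] If $|Y_t|\le2L$, then $\sum(Y_t-\E_tY_t)\le2L\sqrt{2\Lambda|I|}$.
\end{itemize}
\end{lemma}

\begin{proof}
Each of (a)--(d) can be written as $\sum Z_t\le\Lambda$ with $\E_te^{Z_t}\le1$. This follows, respectively, from Hoeffding's lemma, from $e^y\le1+y+y^2$ on $[-1,1]$, from $e^{-y}\le1-y/2$ on $[0,1]$, and from $1+y\le e^y$. Apply Markov's inequality to $\exp(\sum Z_t)$. Part (e) is (a) for $Y_t\sqrt{\Lambda/(2L^2|I|)}$.
\end{proof}

\begin{lemma}\label{lem:est}
Except with probability $4m|X|^2|A|Te^{-\Lambda}$, for all $t$ we have $|\sqrt{\bar P_t}-\sqrt P|\le\sqrt{\Lambda/N_t}$ and, in the stochastic setting, $|\widehat g_{t,i}-\bar g_i|\le2\xi_t$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
Both claims are trivial at unvisited pairs. Fix a pair and a number $N\in[T]$ of visits to it. By Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, the first claim fails at a given next state with probability at most $2e^{-\Lambda}$. By Hoeffding's inequality, a given mean cost has error at most $\min\{2,\sqrt{2\Lambda/N}\}\le2\xi_t$, except with probability $2e^{-\Lambda}$. Take a union bound.
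\end{proof}

\paragraph{The clean event.}
Appendix~\ref{app:proofs} invokes Lemma~\ref{lem:conc} for eleven families of processes: one in Lemma~\ref{lem:trans}, four in Lemma~\ref{lem:omd} (two per learner), one in Lemma~\ref{lem:dual}, two in Lemma~\ref{lem:cert}, one in Lemma~\ref{lem:window}, and two in Lemma~\ref{lem:guard}. Each process is defined in every episode, meets its range condition on every run, and does not depend on the comparator. We require each inequality for all windows and, where relevant, for all pairs, constraints and signs. This covers random windows such as phases, and it amounts to at most $2mKT^2$ inequalities per family. The clean event is their intersection with the event of Lemma~\ref{lem:est}. It fails with probability at most $26m|X|^2|A|T^2e^{-\Lambda}\le\delta$.

\end{document}
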